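\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\de}{d_{\mathrm e}}
\newcommand{\hQ}{\widehat{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Communication Complexity of Principal Subspace Analysis for Feature-wise Partitioned Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal Subspace Analysis (PSA) asks for the span of the $r$ leading eigenvectors of the covariance matrix of $n$ samples in $\R^d$. When the features are split among machines, distributed orthogonal iteration exchanges $n$ numbers per vector in every iteration, and it has not been known how much of this traffic is necessary. This paper shows that, up to logarithmic factors, the problem requires and can be solved with
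\[
r\,\min\Big\{\,n+\frac{n^{3/4}\de^{1/4}}{\sqrt\Delta},\ \frac{\de}{\epsilon^2\Delta^2}\Big\}
\]
bits between two machines. Here $\Delta$ is the relative eigengap, $\epsilon$ is the subspace error, and $\de\le d$ is the effective dimension. The upper bound holds per link on every connected network and extends to block-wise partitioned data. The lower bound holds for arbitrary randomized protocols, with no restriction on rounds, messages, or local computation. It holds already at a small constant error, for all gaps above the edge fluctuation scale of a pure-noise covariance matrix. Its proof turns any PSA protocol into a solver for linear systems, and then into an estimator of a very small correlation.
\end{abstract}

\section{Introduction}\label{sec:intro}
Dimensionality reduction is often needed when a data set is too large for one machine or is recorded at many sites. Its most common form is Principal Subspace Analysis (PSA). Given a matrix $X\in\R^{d\times n}$ whose columns are samples, PSA finds the span of the $r$ leading eigenvectors of $M=XX^\tT$. When $X$ is spread over a network, the main cost of doing so is communication.

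That cost depends on how $X$ is cut. If every node holds whole samples, then $M$ is a sum of local matrices, and a product with $M$ costs $d$ numbers per node. Sensor arrays and vertical federated learning lead to the opposite situation, in which every node holds some features of all samples. An entry of $M$ is then an inner product of two vectors of length $n$ that may be stored at different nodes. Gang, Xiang, and Bajwa~\cite{gang} proposed an orthogonal iteration, F-DOT, for this feature-wise partition. They observed that its cost per iteration is linear in $n$, and left three problems open: guarantees in the feature-wise setting, methods for data with both $n$ and $d$ large, and block-wise partitions.

Behind these problems lies the question of how many bits any method must send. We show that the answer, up to logarithmic factors, is
\begin{equation}\label{eq:phi}
\Phi:=r\,\min\Big\{\,n+\frac{n^{3/4}\de^{1/4}}{\sqrt\Delta},\ \frac{\de}{\epsilon^2\Delta^2}\Big\},
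\end{equation}
where $\Delta$ is the relative eigengap, $\epsilon$ is the error, and $\de\le\min\{d,n\}$ is the effective dimension. As the number of samples grows, the complexity passes through the three regimes of Table~\ref{tab:regimes}. In the last one it no longer depends on $n$, and it depends on $d$ only through $\de$.

\begin{table}[h]
\caption{Bits needed for feature-wise PSA between two nodes, up to logarithmic factors}\label{tab:regimes}
\centering
\begin{tabular}{|c|c|c|}
\hline
$n\le \de/\Delta^2$ & $\de/\Delta^2\le n\le \de/(\epsilon\Delta)^2$ & $n\ge \de/(\epsilon\Delta)^2$\\
\hline
$r\,n^{3/4}\de^{1/4}/\sqrt\Delta$ & $rn$ & $r\de/(\epsilon\Delta)^2$\\
\hline
\end{tabular}
\end{table}

\subsection{Relationship to Prior Work}
Feature-wise methods go back to~\cite{kempe,scaglione}; see the survey~\cite{wu} and the federated variants~\cite{cheung,hartebrodt}. With exact averaging, orthogonal iteration on feature-wise data costs $\tilde O(rn/\Delta)$ numbers per link, and Chebyshev acceleration lowers this to $\tilde O(rn/\sqrt\Delta)$. Most progress since~\cite{gang} concerns sample-wise data, including gradient tracking~\cite{ye}, quantization~\cite{alimisis}, and acceleration~\cite{aguie}. The optimal protocols of~\cite{bwz} give a low-rank approximation in Frobenius norm. At a fixed tolerance, that guarantee does not identify the principal subspace.

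Lower bounds that grow with the inverse gap or the condition number are known for algorithms that use matrix--vector queries~\cite{simchowitz,braverman,derezinski}; see~\cite{zhang} for low-rank approximation in that model. They are also known for restricted classes of feature-wise optimization methods~\cite{chen}. These results do not constrain a node that sends an arbitrary function of its data. Bounds on bits, such as the one-way bound of~\cite{dagan} and those of~\cite{bwz,ghadiri}, do not capture the dependence on $n$ and $\Delta$ in~\eqref{eq:phi}.

Closest to our setting are the Gap-Hamming lower bound~\cite{cr} and its information-theoretic form due to Hadar, Liu, Polyanskiy, and Shayevitz~\cite{hadar}. Rahmani, Yassaee, and Aref~\cite{rahmani} showed that estimating a $d_1\times d_2$ cross-covariance matrix to error $\epsilon$ takes $\tilde\Theta(d_1d_2/\epsilon^2)$ bits of interaction. Our bound for the last two regimes adapts this approach to subspaces. For the first regime we use the idea, from~\cite{hutch}, that an accurate trace estimator solves Gap-Hamming. Random matrices near their spectral edge also underlie the query bounds of~\cite{simchowitz}, where eigenvector computation is reduced to linear systems. We need a reduction in the opposite direction.

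Our algorithm combines known tools: sketching~\cite{cnw}, accelerated stochastic shift-and-invert~\cite{garber}, momentum with minibatches~\cite{xu}, and deflation~\cite{lazy}. In particular, the exponents $3/4$ and $1/4$ appear in the running time of Garber et al.~\cite{garber}, and shift-and-invert was applied to sample-wise data in~\cite{gss}.

\subsection{Our Contributions}
The contributions of this paper are i) a lower bound of $\tilde\Omega(\Phi)$ bits for arbitrary protocols, ii) an algorithm that sends $\tilde O(\Phi)$ bits per link, and iii) matching bounds for networks and for block-wise and sample-wise partitions.

The main result is the lower bound $\tilde\Omega(rn^{3/4}\de^{1/4}/\sqrt\Delta)$. Its proof has two steps. First, a PSA protocol with a small constant error can be used, polylogarithmically many times, to solve a linear system with $r$ right-hand sides to high precision. Second, $r$ random right-hand sides estimate the trace of a resolvent. Near the edge of a random matrix, this trace is very sensitive to the correlation between the data of the two parties, and eigenvalue rigidity keeps its fluctuations small. The protocol therefore detects a correlation of order $\Phi^{-1/2}$, which takes $\Omega(\Phi)$ bits.

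\begin{remark}\label{rem:range}
For the first regime, the lower bound assumes that for some fixed $\nu\in(0,1)$,
\begin{equation}\label{eq:range}
\Delta\ \ge\ \de^{\,\nu}\cdot r^{2/3}\de^{-1/6}n^{-1/2}.
\end{equation}
Apart from the factor $\de^{\,\nu}$, the right-hand side is the relative width of the interval that contains the top $r+1$ eigenvalues of a pure-noise covariance matrix. When $r\le\de^{1-6\nu}$, condition~\eqref{eq:range} covers every $\Delta\ge\sqrt{r/n}$. The upper bound needs no such condition. We do not know whether it is tight for gaps that violate~\eqref{eq:range}.
\end{remark}

\subsection{Notation and Organization}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $(A;B)$ for vertical stacking. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. For matrices, $A=B+O(\eta)$ means $\|A-B\|\le C\eta$. A tilde on $O,\Omega,\Theta$ hides logarithmic factors. A \emph{Gaussian} matrix has independent $\mathcal N(0,1)$ entries. A \emph{sketch of width $s$} is an $n\times s$ Gaussian matrix divided by $\sqrt s$. The Chebyshev polynomials of the first and second kind are $T_q$ and $U_q$.

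Section~\ref{sec:form} defines the problem. Section~\ref{sec:alg} describes the algorithm, which is analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M=XX^\tT$, with the factor $1/n$ absorbed into $X$. Let $Q\in\R^{d\times r}$ be an orthonormal basis of the leading eigenspace. All nodes know parameters $r<d$, $\Delta,\epsilon\in(0,1/2]$, $\kappa\ge2$, and $\de\in[r,\min\{d,n\}]$. We call $X$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\frac1\kappa\le\lambda_r\le\lambda_1\le1,\qquad
\lambda_{r+1}\le(1-\Delta)\lambda_r,\qquad
r+\sum_{j>r}\frac{\lambda_j}{\lambda_r}\le\de .
\end{equation}
The parameter $\kappa$ enters only through logarithms. The last condition holds whenever $X$ has rank at most $\de$, so $\de=\min\{d,n\}$ is always a valid choice.

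A protocol \emph{solves PSA} if, for every admissible $X$, with probability at least $2/3$ it outputs $\hQ\in\R^{d\times r}$ such that
\begin{equation}\label{eq:goal}
\|\hQ\hQ^\tT-QQ^\tT\|\le\epsilon .
\end{equation}
Under~\eqref{eq:goal}, the squared singular values of $\hQ$ and of $Q^\tT\hQ$ lie in $[1-\epsilon,1+\epsilon]$, and $\|(I-QQ^\tT)\hQ\hQ^\tT\|\le\epsilon$. Hence
\begin{equation}\label{eq:basis}
\hQ=QW+O(\epsilon)\quad\text{for some orthogonal }W\in\R^{r\times r}.
\end{equation}

\subsection{The Types of Data Partitions}
In a \emph{feature-wise} partition, each node holds a set of rows of $X$ and outputs the same rows of $\hQ$. In a \emph{sample-wise} partition, each node holds a set of columns, and all nodes output the same matrix $\hQ$. In a \emph{general} partition, which includes block-wise partitions, each entry of $X$ is held by some node. In all cases $X=\sum_iX_i$, where $X_i$ is the part held by node $i$, padded with zeros.

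\subsection{The Communication Model}
The $N$ nodes form a known connected graph. They share random variables, compute freely with real numbers, and send bits along links. A node acts only at the start and on receiving a message, and a protocol must work whatever the delays on the links. Thus silence carries no information. The \emph{load} of a link is the largest number of bits that it carries in any execution. For two nodes, called Alice and Bob, this is the usual model of randomized communication complexity. We call a quantity \emph{public} if both of them know it.

\section{Proposed Algorithm}\label{sec:alg}
All communication consists of \emph{aggregations}. Each node rounds a vector to a grid, the vectors are summed along a spanning tree, and the sum is sent back to every node. Put
\[
L:=\log\frac{Nnd\kappa}{\epsilon\Delta},\qquad \Gamma:=e^{C_0L},
\]
where $C_0$ is a large constant. The grid has spacing $\zeta=\Gamma^{-C}$, and a run is abandoned if a number to be sent exceeds $1/\zeta$ in magnitude. Each number therefore takes $O(L)$ bits.

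In a feature-wise partition, vectors in $\R^d$ stay distributed like the rows of $X$. An \emph{exact product} $XX^\tT x$ needs one aggregation of length $n$, namely $\sum_iX_i^\tT x$. A \emph{sketched product} $XSS^\tT X^\tT x$, for a shared sketch $S$ of width $s$, needs one of length $s$. In a general partition, all nodes keep whole vectors, and each product needs one more aggregation, of length $d$.

The algorithm finds one vector at a time. Let $V$ hold the vectors found so far, and let
\[
\Pi=I-V(V^\tT V)^{-1}V^\tT,\qquad M_V=\Pi M\Pi .
\]
Applying $\Pi$, or updating $V^\tT V$, needs an aggregation of length at most $r$. Algorithm~\ref{alg:solve} solves a shifted system in $M_V$ using mostly sketched products.

\begin{algorithm}[h]
\caption{Sketched solver for $(I-A)y=b$, where $A=M_V/z$}\label{alg:solve}
\begin{algorithmic}[1]
\State \textbf{Input:} $b$, $\gamma\in(0,1]$, and $z\ge(1+\gamma)\|M_V\|$
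\State \textbf{Initialize:} $\beta\gets1+\gamma-\sqrt{\gamma^2+2\gamma}$, \ $t_*\gets\lceil C\gamma^{-1/2}\rceil$, \ $s\gets\lceil C\de\gamma^{-3/2}\rceil$, \ $y\gets0$
\For{$\lceil C\log\Gamma\rceil$ epochs}
  \State $b'\gets b-y+Ay$ by an exact product; \ $x_{-1}\gets0$, \ $x_0\gets0$
  \For{$t=0,\dots,t_*-1$}
    \State Draw a fresh sketch $S$ of width $s$, and let $A_t=\Pi XSS^\tT X^\tT\Pi/z$
    \State $x_{t+1}\gets(1+\beta^2)(A_tx_t+b')-\beta^2x_{t-1}$
  \EndFor
  \State $y\gets y+x_{t_*}$
\EndFor
\State \textbf{Return:} $y$
\end{algorithmic}
\end{algorithm}

The subroutine $\textsc{Filter}(l,u,\tau)$ takes an interval $[l,u]$ that contains $\|M_V\|$ and a threshold $\tau$. It sets
\begin{equation}\label{eq:filter}
\omega=\frac{u-l}{u},\quad \gamma=\max\Big\{\omega,\sqrt{\frac{\de}{n}}\Big\},\quad z=(1+\gamma)u,\quad
q=\Big\lceil C\sqrt{\frac\gamma\omega}\,\log\Gamma\Big\rceil,\quad R=(z-\tau)(zI-M_V)^{-1}.
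\end{equation}
It then draws a fresh Gaussian vector $g$ and returns $T_q(R)g$. This vector is computed by the recurrence $y_0=g$, $y_1=Rg$, $y_{j+1}=2Ry_j-y_{j-1}$, with one call to Algorithm~\ref{alg:solve} per step. Algorithm~\ref{alg:main} uses the filter first to locate $\|M_V\|$ and then to extract a vector.

\begin{algorithm}[h]
\caption{Distributed Sketched Shift-and-Invert}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $V\gets$ the empty matrix, \ $s_0\gets\lceil C\de/(\epsilon\Delta)^2\rceil$
\If{$n>s_0$}
  \State Draw a sketch $S$ of width $s_0$ and replace each $X_i$ by $X_iS/\sqrt2$
  \State $(n,\de,\Delta,\epsilon,\kappa)\gets(s_0,200\de,\Delta/2,\epsilon/2,4\kappa)$
\EndIf
\For{$j=1,\dots,r$}
  \State $l\gets0$, \ $u\gets1$
  \While{$u-l>\Delta u/8$}
    \State \textbf{if} $\|\textsc{Filter}(l,u,\frac{l+u}2)\|>\Gamma^2$ \textbf{then} $l\gets\frac{l+u}2$ \textbf{else} $u\gets\frac{l+3u}4$
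  \EndWhile
  \State $y\gets\textsc{Filter}(l,u,2l-u)$; append $y/\|y\|$ to $V$
\EndFor
\State \textbf{Return:} $\hQ=V(V^\tT V)^{-1/2}$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis and Discussion}\label{sec:analysis}
The analysis uses the following bound on sample covariance matrices.

\begin{proposition}[{\cite[Theorem 4]{kl}}]\label{prop:cov}
Let $y_1,\dots,y_s$ be independent $\mathcal N(0,\Sigma)$ vectors. Then
\[
\E\Big\|\frac1s\sum_iy_iy_i^\tT-\Sigma\Big\|\le C\Big(\sqrt{\frac{\|\Sigma\|\tr\Sigma}{s}}+\frac{\tr\Sigma}{s}\Big).
\]
\end{proposition}

The first lemma justifies the initial compression. The second shows that each epoch of the solver contracts the error.

\begin{lemma}\label{lem:sketch}
Let $X$ be admissible and let $S$ be a sketch of width $s_0$. With probability at least $0.98$, the matrix $XS/\sqrt2$ satisfies~\eqref{eq:adm} with parameters $(4\kappa,\Delta/2,200\de)$, and the projector onto its principal subspace is within $\epsilon/2$ of $QQ^\tT$.
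\end{lemma}

\begin{lemma}\label{lem:solver}
Suppose that~\eqref{eq:adm} holds and $V$ has fewer than $r$ columns. In an epoch of Algorithm~\ref{alg:solve}, fix $b'$ and let $x_*=(I-A)^{-1}b'$. Without rounding, $\E\|x_t\|^2\le9\|x_*\|^2$ for all $t$, and $\E\|x_{t_*}-x_*\|^2\le\|x_*\|^2/16$.
\end{lemma}

\begin{theorem}\label{thm:upper}
For every admissible $X$ and every connected network, Algorithm~\ref{alg:main} achieves~\eqref{eq:goal} with probability at least $0.9$, using $O(rL^3/\sqrt\Delta)$ aggregations. For a feature-wise partition, each link of the spanning tree has load $O(L^4\Phi)$. For a general partition, the load is $O(L^4(\Phi+rd/\sqrt\Delta))$, and every node obtains all of $\hQ$.
\end{theorem}

The lemmas are proved in Appendix~\ref{app:lemmas} and the theorem in Appendix~\ref{app:upper}. The leading $r$ eigenvalues need not be distinct, and the local computation takes polynomial time. Up to logarithms, the saving over accelerated orthogonal iteration is a factor $(n/\de)^{1/4}$ in the first regime and $1/\sqrt\Delta$ in the second. In the third it grows linearly with $n$. If $\de=d$, then $rd/\sqrt\Delta\le\Phi$, so every partition can be handled with load $\tilde O(\Phi)$.

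\section{Lower Bounds on Communication Cost}\label{sec:lower}
We need two results from the literature. The first bounds what a short protocol can learn about a correlation.

\begin{proposition}[{\cite[Eq.~(10), Theorems 4 and 5]{hadar}}]\label{prop:corr}
Let Alice and Bob hold Gaussian matrices $Y_A,Y_B$ of the same size, whose corresponding entries form independent jointly Gaussian pairs with correlation $\rho$. For a protocol with load $k$, let $P_\rho$ be the joint law of $Y_A$, the transcript, and the shared randomness. Then the relative entropy, in bits, satisfies $D(P_\rho\|P_0)\le\rho^2k$.
\end{proposition}

Shared randomness is handled by conditioning on it. The second result is eigenvalue rigidity, stated here for singular values at aspect ratio four.

\begin{proposition}[{\cite[Theorem 2.10]{bekyy}}]\label{prop:rigid}
Let $G\in\R^{m\times4m}$ be Gaussian, and let $b_1\ge\dots\ge b_m$ be the singular values of $G/\sqrt m$. There are deterministic $a_j\in[1,3]$ with $3-a_j\asymp(j/m)^{2/3}$ such that, for each $\nu\in(0,1)$ and all $m\ge m_0(\nu)$, with probability at least $0.99$,
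\[
|b_j-a_j|\le m^{\nu/2-2/3}\min\{j,m+1-j\}^{-1/3}\qquad\text{for all }j .
\]
\end{proposition}

The numbers $a_j^2$ are the quantiles of the Marchenko--Pastur law on $[1,9]$. The estimate of $3-a_j$ holds because its density vanishes like a square root at the edges.

For the next three lemmas, fix a small absolute constant $c_1\le1/40$ and put
\begin{equation}\label{eq:par}
m=\lfloor c_1\de\rfloor,\qquad n_0=\lfloor n/2\rfloor,\qquad \theta=\sqrt{m/n_0},\qquad \mu=50\Delta .
\end{equation}
Our \emph{standing assumptions} are that $r\le c\de$ and $\epsilon\le c$ for a small enough absolute constant $c$, and that $\de$ exceeds a constant depending only on $\nu$. In particular $2r\le m$. Alice and Bob each hold at least $\de/8$ features, and $\mathcal P$ is a protocol with load $k$ that solves feature-wise PSA.

\begin{lemma}\label{lem:fano}
We have $k\ge c\,r\min\{n,\de/(\epsilon\Delta)^2\}$.
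\end{lemma}

A \emph{split system} consists of a matrix $F_A\in\R^{m\times n_0}$ held by Alice, a matrix $F_B\in\R^{4m\times n_0}$ held by Bob, a public symmetric matrix $H_0$, and a public matrix $E\in\R^{5m\times r}$, such that
\begin{equation}\label{eq:split}
H:=H_0-\begin{pmatrix}0&F_AF_B^\tT\\ F_BF_A^\tT&0\end{pmatrix}\ \text{ satisfies }\ \mu I\preceq H\preceq I,\qquad \|F_A\|,\|F_B\|\le2,\qquad\|E\|\le n .
\end{equation}
To \emph{solve} it is to produce, with probability at least $0.99$, a public $Z$ with $\|Z-H^{-1}E\|\le n^{-2}$.

\begin{lemma}\label{lem:reduce}
If $\Delta\ge1/n$, then split systems can be solved with $O((k+rn)\log^3n)$ bits.
\end{lemma}

\begin{lemma}\label{lem:hard}
If~\eqref{eq:range} holds and $\mu\le\theta$, then solving split systems requires at least $c\,rn^{3/4}\de^{1/4}/\sqrt\Delta$ bits.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:fano}--\ref{app:hard}. Together they give the main theorem.

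\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$, and for every $\nu\in(0,1)$ a number $d_0(\nu)$, such that the following holds. Let $\de\ge d_0(\nu)$, $r\le c\de$, and $\epsilon\le c$, and let $\Delta$ satisfy~\eqref{eq:range}. If two nodes each hold at least $\de/8$ features, then every protocol that solves feature-wise PSA has load
\[
k\ \ge\ \frac{c\,r}{\log^3n}\,\min\Big\{\,n+\frac{n^{3/4}\de^{1/4}}{\sqrt\Delta},\ \frac{\de}{\epsilon^2\Delta^2}\Big\}.
\]
\end{theorem}

\begin{proof}
If $\mu>\theta$, then $n^{3/4}\de^{1/4}/\sqrt\Delta=O(n)$, and Lemma~\ref{lem:fano} suffices. If $\mu\le\theta$, then $n\le\de/\Delta^2$, so Lemma~\ref{lem:fano} gives $rn=O(k)$. Condition~\eqref{eq:range} implies $\Delta\ge1/n$. By Lemma~\ref{lem:reduce}, split systems can therefore be solved with $O(k\log^3n)$ bits, and Lemma~\ref{lem:hard} completes the proof.
\end{proof}

\subsection{Networks and Other Partitions}
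\begin{corollary}\label{cor:net}
Let the parameters be as in Theorem~\ref{thm:lower}.
\begin{enumerate}
\item If every node holds at least $\de/8$ features, then on every connected network the least possible sum of link loads for feature-wise PSA is $\tilde\Theta(N\Phi)$. The same holds on a ring with evenly divided features, for any $\de$.
\item Let $\de=d$, and let $X$ be cut into a grid of blocks, one per node. Consider a horizontal line of the grid with at least $d/8$ features on each side, and require each side to output its own rows of $\hQ$. The least possible sum of loads on the links between the two sides is $\tilde\Omega(\Phi)$, while load $\tilde O(\Phi)$ per link suffices.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds. For the lower bounds, consider a cut of the network with at least $\de/8$ whole features on each side. Alice and Bob simulate the two sides, tagging each bit that crosses the cut with its link. This multiplies the cost by $O(\log N)$. By Theorem~\ref{thm:lower}, the loads across the cut sum to $\tilde\Omega(\Phi)$, which proves the second claim. For the first, sum this bound over the $N$ single-node cuts or, on a ring, over the $N$ arcs of $\lfloor N/2\rfloor$ nodes. Each link is counted at most twice.
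\end{proof}

Transposition gives a corresponding result for the sample-wise partition. It shows that, in the first regime with $\de=d$, splitting features costs a factor $\tilde\Theta((n/d)^{3/4})$ more than splitting samples.

\begin{corollary}\label{cor:sample}
Let $\de=d\ge d_0(\nu)$ and $\Delta\ge d^{\nu}(r/d)^{2/3}$, and let $r/d$ and $\epsilon$ be at most a small absolute constant. If two nodes each hold at least $d$ samples, then the least load for sample-wise PSA is $\tilde\Theta(rd/\sqrt\Delta)$.
\end{corollary}

\begin{proof}
For the upper bound, run Algorithm~\ref{alg:main} without compression and with exact products in place of sketched ones. A product $\sum_iX_iX_i^\tT x$ is now one aggregation of length $d$.

For the lower bound, take a sample-wise protocol with load $k$ and a feature-wise instance $X$ with $n=d$ and $\kappa=2$. Run the protocol on $X^\tT$, padded with zero columns, and call its output $\widehat V$. By~\eqref{eq:basis}, $X\widehat V=Q\,\diag(\lambda_1,\dots,\lambda_r)^{1/2}W+O(\epsilon)$. The parties exchange their rows of $X\widehat V$ to a small constant accuracy in operator norm. By a volume bound on nets, this takes $O(rd)$ bits. Orthonormalizing the result solves the feature-wise instance, so Theorem~\ref{thm:lower} gives $k+O(rd)\ge c\,rd/(\sqrt\Delta\log^3d)$. Finally, $k=\Omega(rd)$ by Fano's inequality: Alice's data may be any member of the packing in Appendix~\ref{app:fano}, with $m=d$, while Bob's data are zero.
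\end{proof}

\section{Conclusion}\label{sec:conc}
We determined the communication complexity of feature-wise PSA, up to logarithmic factors, jointly in the rank, the number of samples, the effective dimension, the gap, and the accuracy. The cost can be made independent of $n$, as Gang, Xiang, and Bajwa hoped, but only once $n$ exceeds $\de/(\epsilon\Delta)^2$. Below that threshold every protocol sends $\Omega(rn)$ bits. For small gaps, the exponents of stochastic shift-and-invert are forced by communication alone.

Two questions remain. One is the complexity for gaps that violate~\eqref{eq:range}. The other is the total traffic in a well-connected network whose nodes each hold far fewer than $\de$ features, where two-party cuts do not give a matching bound.

\appendices
\section{Proofs of Lemmas~\ref{lem:sketch} and~\ref{lem:solver}}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
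Let $\tilde M=XSS^\tT X^\tT$, $D=M+\lambda_rI$, and $\delta=c\epsilon\Delta\le\Delta/8$. The matrix $D^{-1}M$ has norm at most $1$ and trace at most $\de$. Proposition~\ref{prop:cov} and Markov's inequality give, with probability at least $0.99$,
\[
-\delta D\preceq\tilde M-M\preceq\delta D .
\]
The eigenvalues of $\tilde M$ then satisfy $\tilde\lambda_1\le2$, $\tilde\lambda_r\ge(1-2\delta)\lambda_r$, and
\[
\max\{\lambda_{r+1},\tilde\lambda_{r+1}\}\le(1-\Delta+2\delta)\lambda_r\le(1-\Delta/2)\tilde\lambda_r .
\]
Let $Q_\perp$ and $\Lambda_\perp$ hold the last $d-r$ eigenvectors and eigenvalues of $M$. With probability at least $0.99$,
\[
\sum_{j>r}\tilde\lambda_j\le\tr(Q_\perp^\tT\tilde MQ_\perp)\le100\sum_{j>r}\lambda_j .
\]
This proves~\eqref{eq:adm} with the new parameters.

Let $\tilde Q$ and $\tilde\Lambda$ hold the first $r$ eigenvectors and eigenvalues of $\tilde M$, and put $Z=Q_\perp^\tT\tilde Q$. Then
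\[
Z=\Lambda_\perp Z\tilde\Lambda^{-1}+Q_\perp^\tT(\tilde M-M)\tilde Q\tilde\Lambda^{-1}.
\]
We have $\|D^{1/2}Q_\perp\|^2\le2\lambda_r$. Since $(1-\delta)D\preceq\tilde M+\lambda_rI$, we also have $\|D^{1/2}\tilde Q\tilde\Lambda^{-1}\|^2\le C/\lambda_r$. Thus $\|Z\|\le(1-\Delta/2)\|Z\|+C\delta$. It follows that $\|\tilde Q\tilde Q^\tT-QQ^\tT\|=\|Z\|\le\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
By interlacing, $\|M_V\|\ge\lambda_r$, and the $j$th eigenvalue of $M_V$ is at most $\lambda_j$. Hence $\tr A\le\sum_j\min\{1,\lambda_j/\lambda_r\}\le\de$. For fixed $x$ we have $\E A_tx=Ax$, and the Gaussian fourth moment formula gives
\begin{equation}\label{eq:var}
\E\|(A_t-A)x\|^2=\frac{(\tr A)\,x^\tT Ax+\|Ax\|^2}{s}\le\frac{2\de}{s}\|x\|^2 .
\end{equation}
The choice of $\beta$ gives $1+\beta^2=2\beta(1+\gamma)$ and $\beta>1/4$, so $1-\beta=\sqrt{2\beta\gamma}\ge\sqrt{\gamma/2}$. Put $\bar A=(1+\gamma)A$, which satisfies $0\preceq\bar A\preceq I$. The errors $e_t=x_t-x_*$ obey
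\[
e_{t+1}=2\beta\bar Ae_t-\beta^2e_{t-1}+\xi_t,\qquad \xi_t=(1+\beta^2)(A_t-A)x_t .
\]
Since $e_{-1}=e_0=-x_*$,
\begin{equation}\label{eq:unroll}
e_t=-\beta^t\big(U_t(\bar A)-\beta U_{t-1}(\bar A)\big)x_*+\sum_{j=0}^{t-1}\beta^jU_j(\bar A)\,\xi_{t-1-j}.
\end{equation}
On $[0,1]$ we have $|U_j|\le j+1$. We also have $|U_t-U_{t-1}|\le\sqrt2$ there, because
\[
(U_t-U_{t-1})(\cos\varphi)=\frac{\cos((t+\frac12)\varphi)}{\cos(\varphi/2)} .
\]
So the first term of~\eqref{eq:unroll} has norm at most $(\sqrt2+t(1-\beta))e^{-t(1-\beta)}\|x_*\|$. This is at most $\sqrt2\|x_*\|$ for every $t$, and at most $\|x_*\|/8$ for $t=t_*$.

The $\xi_j$ are martingale differences. If $\E\|x_j\|^2\le9\|x_*\|^2$ for all $j<t$, then by~\eqref{eq:var} the sum in~\eqref{eq:unroll} has second moment at most
\[
\frac{72\de}{s}\|x_*\|^2\sum_{j\ge0}(j+1)^2\beta^{2j}\le\frac{C\de}{s\gamma^{3/2}}\|x_*\|^2\le\frac{\|x_*\|^2}{64}.
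\]
Since $1+\sqrt2+1/8<3$, both claims follow by induction on $t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
By Lemma~\ref{lem:sketch}, it suffices to analyze the algorithm after compression, with the updated parameters. There are $O(rL)$ calls to \textsc{Filter} and $O(rL^2/\sqrt\Delta)$ calls to the solver. Events of probability $O(1/\Gamma)$ per call therefore have total probability below $0.05$, and we exclude them.

\emph{The filter.} Let $\lambda=\|M_V\|\in[l,u]$ and $\tau\in[2l-u,u]$. Eigenvalues of $M_V$ that are at most $\tau$ give eigenvalues of $R$ in $(0,1]$. The largest eigenvalue of $R$ is $1+(\lambda-\tau)/(z-\lambda)$, and $\gamma u\le z-\lambda\le2\gamma u$. So $\|R\|\le1+2\omega/\gamma$. Moreover, $\|R\|\ge1+\omega/(8\gamma)$ if $\lambda\ge\tau+(u-l)/4$. For $x\ge0$,
\[
\tfrac12(1+\sqrt{2x})^j\le T_j(1+x)\le e^{j\sqrt{2x}},\qquad U_j(1+x)\le(j+1)e^{j\sqrt{2x}} .
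\]
By the choice of $q$, all $T_j(R)$ and $U_j(R)$ with $j\le q$ have norm $\Gamma^{O(1)}$, and $T_q(1+\omega/(8\gamma))\ge\Gamma^4$. Except with probability $O(1/\Gamma)$, we have $\|g\|\le\Gamma$, and the component of $g$ along a fixed leading eigenvector of $M_V$ has magnitude at least $1/\Gamma$. Then $y=T_q(R)g$ has two properties:
\begin{itemize}
\item[(a)] Its projection onto the eigenvectors of $M_V$ with eigenvalue at most $\tau$ has norm at most $\Gamma$.
\item[(b)] If $\lambda\ge\tau+(u-l)/4$, then $\|y\|\ge\Gamma^3$.
\end{itemize}

\emph{Rounding.} In this paragraph, the exponents in $\Gamma^{O(1)}$ do not depend on $\zeta$. Suppose that $\|V^\tT V-I\|\le1/2$, which is verified below. A product applied to $x$ is computed with error at most $\zeta\Gamma^{O(1)}(1+\|S\|^2)(1+\|x\|)$, where $S=I$ for an exact product. These errors enter~\eqref{eq:unroll} through the coefficients $\beta^jU_j(\bar A)$. The $\xi_t$ remain martingale differences, since each sketch is drawn after $x_t$ is fixed. The proof of Lemma~\ref{lem:solver} thus shows that an epoch takes a root-mean-square error $e$ to at most $e/2+\zeta\Gamma^{O(1)}(1+\|b\|)$.

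Given any constant $C'$, choose $\zeta$ and the number of epochs accordingly. By Markov's inequality, except with probability $O(1/\Gamma)$, the solver has error at most $\Gamma^{-C'}(1+\|b\|)$ and sends only numbers bounded by $\Gamma^{O(1)}(1+\|b\|)$. An error made in the filter iterate $y_i$ reaches $y_j$ multiplied by $U_{j-i}(R)$. For large $C'$, induction on $j$ shows that every computed $y_j$ is within distance $1$ of $T_j(R)g$, and that the run is not abandoned. So (a) and (b) hold for the computed vector up to an additive $1$.

\emph{The search.} By (a), the test $\|y\|>\Gamma^2$ passes only if $\lambda>(l+u)/2$. By (b), it fails only if $\lambda<(l+3u)/4$. Hence $\lambda\in[l,u]$ throughout. Each step multiplies $u-l$ by $1/2$ or $3/4$, and $u\ge\lambda_r\ge1/\kappa$. So the loop ends within $O(L)$ steps, and $\omega\ge\Delta/16$ in every call. A run that exceeds this number of steps is abandoned.

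In the final call, $\tau=(1-2\omega)u\ge(1-\Delta/4)\lambda_r$ and $\lambda-\tau\ge u-l$. The new column $w$ therefore has norm $1+O(1/\Gamma)$, and its projection onto the eigenvectors of $M_V$ with eigenvalue at most $(1-\Delta/4)\lambda_r$ has norm at most $1/\Gamma$. The span of these eigenvectors contains the earlier columns of $V$. Consequently $\|V^\tT V-I\|=O(r/\Gamma)\le1/2$ at every stage.

\emph{Deflation.} Suppose that $V$ has $j$ columns, and compress $M$ to their orthogonal complement. Let $\psi_j$ be the sum of the $d-r$ smallest eigenvalues of this compression, and let $\mathcal L_j$ be the span of corresponding eigenvectors. Equivalently, $\psi_j$ is the least value of $\tr(PM)$ over orthogonal projectors $P$ of rank $d-r$ with $PV=0$. We show by induction that $\psi_j-\psi_0\le Cj/\Gamma$.

By interlacing, each of these $d-r$ eigenvalues is at least the corresponding eigenvalue of $M$. So the largest of them is at most
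\[
\lambda_{r+1}+\psi_j-\psi_0\le(1-\Delta/2)\lambda_r .
\]
Hence the unit vector $w'=\Pi w/\|\Pi w\|$ is within $O(1/\Gamma)$ of a unit vector $w''$ that is orthogonal to both $V$ and $\mathcal L_j$. The plane rotation that takes $w''$ to $w'$ moves $\mathcal L_j$ to a subspace orthogonal to $V$ and $w$. It differs from the identity by a matrix of rank at most two and norm $O(1/\Gamma)$. Since $\|M\|\le1$, we get $\psi_{j+1}\le\psi_j+C/\Gamma$.

Let $\widehat P$ be the projector onto the span of the final $V$. Expanding the trace in an eigenbasis of $M$ gives
\[
\frac{Cr}{\Gamma}\ge\psi_r-\psi_0=\tr\big(M(QQ^\tT-\widehat P)\big)\ge(\lambda_r-\lambda_{r+1})\tr\big((I-QQ^\tT)\widehat P\big)\ge\frac\Delta\kappa\|QQ^\tT-\widehat P\|^2 .
\]
Since $\hQ\hQ^\tT=\widehat P+O(1/\Gamma)$, this proves~\eqref{eq:goal}.

\emph{Cost.} An epoch uses $O(\gamma^{-1/2})$ aggregations, of total length $O(n+\de/\gamma^2)=O(n)$. A call to \textsc{Filter} runs $O(L^2\sqrt{\gamma/\omega})$ epochs. It therefore uses $O(L^2/\sqrt\Delta)$ aggregations, of total length
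\[
O\big(L^2n\sqrt{\gamma/\omega}\big)=O\big(L^2(n+n^{3/4}\de^{1/4}/\sqrt\Delta)\big).
\]
Here $n$ is the smaller of $s_0$ and the original number of samples, so this length is $O(L^2\Phi/r)$. There are $O(rL)$ calls, and each number takes $O(L)$ bits. For a general partition, each product adds $d$ numbers. \qed

\section{Proof of Lemma~\ref{lem:fano}}\label{app:fano}
\emph{A packing.} By comparison of volumes, the operator-norm unit ball of $\R^{(m-r)\times r}$ contains $2^{r(m-r)}$ matrices at pairwise distance at least $1/2$. For two of them, $K$ and $K'$, take a unit vector $y$ with $\|(K-K')y\|\ge1/2$. The vector $(y;Ky)$ has norm at most $\sqrt2$, and its distance from the graph of $K'$ is at least $1/(2\sqrt2)$. Taking orthonormal bases of the graphs gives a family $\mathcal F$ of $2^{r(m-r)}$ matrices $U\in\R^{m\times r}$ whose projectors $UU^\tT$ are at pairwise distance at least $1/4$.

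\emph{The instance.} Let $C_1$ be a large constant, and put
\[
\delta=C_1\max\{\epsilon\Delta,\sqrt{m/n}\},\qquad g=\max\{8\Delta,\delta\}.
\]
For small enough $c_1$ and $c$, we have $\epsilon\le1/C_1$, $\delta\le1$, and $g\le4$. Draw $U$ uniformly from $\mathcal F$. Let $Y_A,Y_B\in\R^{r\times n}$ be as in Proposition~\ref{prop:corr} with $\rho=\delta$, and let $G\in\R^{m\times n}$ be an independent Gaussian matrix. Give the parties
\[
X_A=UY_A+(I-UU^\tT)G,\qquad X_B=\sqrt{1+g}\,Y_B,
\]
padded with zero rows. The columns of $(X_A;X_B)$ are independent, with covariance
\[
\Sigma=\begin{pmatrix}I_m&\delta\sqrt{1+g}\,U\\ \delta\sqrt{1+g}\,U^\tT&(1+g)I_r\end{pmatrix}.
\]
The top $r$ eigenvalues of $\Sigma$ all equal a number $\lambda_+\in[1+g,6]$ that does not depend on $U$, and the others are at most $1$. The leading eigenspace has the basis $Q_\Sigma=(\sin\varphi\,U;\cos\varphi\,I_r)$, where $\tan2\varphi=2\delta\sqrt{1+g}/g$. In particular, $\sin\varphi\ge c\delta/g$.

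By Proposition~\ref{prop:cov}, with probability at least $0.99$ the sample covariance matrix is within $C\delta/C_1\le\delta/10$ of $\Sigma$. Its relative gap is then at least $0.8g/(1+0.9g)\ge\Delta$. So the data are admissible after scaling by the public number $(n(\lambda_++0.1))^{-1/2}$.

\emph{The output identifies $U$.} In both cases of the definition of $g$, we have $\epsilon\le8\delta/(C_1g)$. By the Davis--Kahan theorem and~\eqref{eq:basis}, a correct output is within $C\delta/(C_1g)$ of $Q_\Sigma W$ for an orthogonal $W$. Alice's $m$ rows $\hQ_A$ then satisfy
\[
\|\hQ_A\hQ_A^\tT/\sin^2\varphi-UU^\tT\|\le C/C_1<1/8 .
\]
So her output determines $U$ with probability at least $0.65$.

Her output is a function of $X_A$, the transcript, and the randomness of $\mathcal P$. Let $P_{\rho,U}$ be the law of this triple when $U$ is fixed and the correlation is $\rho$. The law $P_{0,U}$ does not depend on $U$, because $X_A$ is then Gaussian and independent of $X_B$. Proposition~\ref{prop:corr}, with $G$ treated as shared randomness, gives $D(P_{\delta,U}\|P_{0,U})\le\delta^2k$. Hence the mutual information between $U$ and the triple is at most $\delta^2k$. Fano's inequality gives $\delta^2k\ge0.65\,r(m-r)-1\ge c\,rm$, which is the claim. \qed

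\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}
Let $a\le1/4$ be a small absolute constant, and assume $\epsilon\le a^2$. The constants in the terms $O(a^2)$ and $O(a^2t)$ below do not depend on $a$.

\emph{Step 1: eigenspace queries.} Consider a symmetric matrix $T$ of order $5m+2r$ such that $T-\diag(H,0)$ is public and $\|T\|\le5$. Suppose that its $r$th and $(r+1)$th smallest eigenvalues differ by at least $\mu/2$. We show how to approximate its bottom $r$-dimensional eigenspace.

Assign the first $m$ coordinates to Alice and the rest to Bob. Let $\bar F_B$ be $F_B$ with $2r$ zero rows appended, and let $F=(F_A;\bar F_B)$. The matrix
\[
T_0=T+\begin{pmatrix}0&F_A\bar F_B^\tT\\ \bar F_BF_A^\tT&0\end{pmatrix}
\]
is public and has norm at most $9$. Define
\[
X=\frac15\Big[\,F,\ \ (10I-T_0)^{1/2},\ \ \diag\big(10I-F_AF_A^\tT,\ 10I-\bar F_B\bar F_B^\tT\big)^{1/2}\Big].
\]
Each party can form its own rows of $X$, and $XX^\tT=(20I-T)/25$. The eigenvalues of this matrix lie in $[3/5,1]$, and the gap after the $r$th is at least $\mu/50=\Delta$. Each party has at most $5m\le\de/8$ rows, and there are at most $n_0+12m\le n$ columns. After padding with zeros, $X$ is admissible.

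The parties run $\mathcal P$, discard the padded rows, and exchange their blocks of the output to accuracy $a^2$ in operator norm. Using nets, the exchange takes $O(rm)$ bits. With probability at least $2/3$, they obtain a public $\hQ$ with $\|\hQ\hQ^\tT-QQ^\tT\|\le Ca^2$. They repeat this $O(\log n)$ times and select a run whose $\hQ\hQ^\tT$ is within $2Ca^2$ of that of more than half of the runs. Except with probability $1/n$, the column space of the selected $\hQ$ is within $O(a^2)$ of the bottom eigenspace of $T$, in the norm of the difference of projectors. We call this procedure a \emph{query}. It costs $O((k+rm)\log n)$ bits.

\emph{Step 2: one query refines a Schur complement.} Let $B\in\R^{5m\times r}$ be public, with $\|H^{-1}B\|\le a$. For $t\in[\mu,2]$, put
\[
H_t=H+(t-\mu)I\succeq tI,\qquad W_t=H_t^{-1}B .
\]
Then $\|B\|\le a$ and $\|W_t\|\le a$. Suppose that $K\in\R^{r\times r}$ is public and symmetric, and that
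\begin{equation}\label{eq:inv}
D:=K-B^\tT H_t^{-1}B\quad\text{satisfies}\quad\|D\|\le at .
\end{equation}
We claim that one query yields $W_t$ to accuracy $O(a^2)$ and $D$ to accuracy $O(a^2t)$. Take
\[
T=\begin{pmatrix}H_t&-B&0\\-B^\tT&K+tI&-tI\\0&-tI&tI\end{pmatrix}.
\]
Since $\|K\|\le3a$, we have $\|T\|\le5$. The quadratic form of $T$ at $(x;y;w)$ is
\[
(x-W_ty)^\tT H_t(x-W_ty)+y^\tT Dy+t\|y-w\|^2 .
\]
On the $r$-dimensional space $\{(W_ty;y;y)\}$, the Rayleigh quotient is at most $at$. On the space $\{y=0\}$, which has codimension $r$, it is at least $t$. So $r$ eigenvalues of $T$ are at most $at$, the others are at least $t$, and Step 1 applies.

Put $Y=I-D/(2t)$ and $V_0=(W_tY;Y;I)$. Direct multiplication gives
\[
TV_0-\tfrac12V_0D=\big(-\tfrac12W_tYD;\ -\tfrac1{4t}D^2;\ 0\big),
\]
which has norm at most $a^2t$. Let $V_+$ hold orthonormal eigenvectors of $T$ for the eigenvalues that are at least $t$. Multiplying the last identity by $V_+^\tT$ gives $(t-at/2)\|V_+^\tT V_0\|\le a^2t$. The singular values of $V_0$ lie in $[1,2]$, so the span of $V_0$ is within $2a^2$ of the bottom eigenspace of $T$.

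The projector $\widehat P$ returned by the query therefore satisfies $\widehat PV_0=V_0+O(a^2)$. The last block of $\widehat PV_0$ is $I+O(a^2)$ and is invertible. So the range of $\widehat P$ has a unique basis of the form $(\widehat W;\widehat Y;I)$, and this basis equals $V_0+O(a^2)$. It is public, and
\[
\widehat W=W_t+O(a^2),\qquad 2t(I-\widehat Y)=D+O(a^2t).
\]

\emph{Step 3: halving the shift.} Start with $t=2^j\mu\in[1,2)$, for an integer $j\ge0$, and with $K=0$. Then~\eqref{eq:inv} holds, since $\|B^\tT W_t\|\le a^2$. After a query at a value $t\ge2\mu$, subtract the symmetric part of $2t(I-\widehat Y)$ from $K$. The new $K$ is within $O(a^2t)$ of $B^\tT H_t^{-1}B$. Moreover,
\[
\|B^\tT(H_{t/2}^{-1}-H_t^{-1})B\|=\tfrac t2\|W_{t/2}^\tT W_t\|\le a^2t/2 .
\]
For small $a$, the sum of these errors is at most $at/2$, so~\eqref{eq:inv} holds at $t/2$. After $O(\log n)$ queries we reach $t=\mu$. One more query gives $\widehat W=H^{-1}B+O(a^2)$.

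\emph{Step 4: iterative refinement.} The parties maintain a public $Z$ and a public number $b$ with $\|H^{-1}E-Z\|\le b$, starting from $Z=0$ and $b=n^2$. While $b>n^{-2}$, they compute a public $B$ with
\[
\Big\|B-\frac a{2b}(E-HZ)\Big\|\le a^2\mu .
\]
To do so, write $Z=(Z_A;Z_B)$. They exchange the $n_0\times r$ matrices $F_A^\tT Z_A$ and $F_B^\tT Z_B$, multiply them by $F_B$ and $F_A$ respectively, and exchange the results. All magnitudes and inverse accuracies are polynomial in $n$, so this takes $O(rn\log n)$ bits.

Now $H^{-1}B$ is within $a^2$ of $\frac a{2b}(H^{-1}E-Z)$, and hence $\|H^{-1}B\|\le a$. Step 3 gives $\widehat W$, and the update $Z\gets Z+(2b/a)\widehat W$ leaves an error of at most $Cab\le b/2$. The parties then halve $b$.

There are $O(\log n)$ refinements and $O(\log^2n)$ queries. With probability at least $0.99$, all queries succeed. The total cost is $O((k+rn)\log^3n)$, and the parties stop if a step is undefined or this budget is exceeded. \qed

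\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}
Put
\begin{equation}\label{eq:psi}
h=m\Big(\frac\mu\theta\Big)^{3/2},\qquad \Psi=\frac h{\mu^2}=\frac{n_0^{3/4}m^{1/4}}{\sqrt\mu},\qquad \delta=\frac{C_2}{\sqrt{r\Psi}}=\frac{C_2\,\mu}{\sqrt{rh}},
\end{equation}
where $C_2$ is a large absolute constant, chosen at the end. We have $\mu\le\theta\le\sqrt{\de/n}$, so~\eqref{eq:range} gives
\begin{equation}\label{eq:h}
c\,r\,m^{3\nu/2}\le h\le m,\qquad\text{and by definition}\qquad \theta m^{-2/3}=\mu h^{-2/3}.
\end{equation}
In particular, $\delta\le\mu/2$ once $\de$ is large enough.

Let Alice and Bob hold $Y_A,Y_B\in\R^{m\times n_0}$ as in Proposition~\ref{prop:corr}, with $\rho\in\{0,\delta\}$. We show that solving one split system decides the value of $\rho$, with error probability at most $0.1$ in each case. Pinsker's inequality and Proposition~\ref{prop:corr} then show that this takes at least $c/\delta^2=\Omega(r\Psi)$ bits, which is the claim.

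\emph{Step 1: correlation becomes scale.} Let $G_0\in\R^{m\times4m}$ and $\Xi\in\R^{4m\times n_0}$ be public independent Gaussian matrices. Put $\bar G=G_0/(4\sqrt m)$ if $\|G_0\|\le4\sqrt m$, and $\bar G=0$ otherwise. The parties form
\[
F_A=(Y_AY_A^\tT)^{-1/2}Y_A,\qquad F_B=n_0^{-1/2}\big(\bar G^\tT Y_B+(I-\bar G^\tT\bar G)^{1/2}\Xi\big).
\]
The matrix $F_A$ has orthonormal rows, and $\sqrt{n_0}F_B$ is a Gaussian matrix. Conditionally on $(Y_A,G_0)$, the columns of $\sqrt{n_0}F_B-\rho\bar G^\tT Y_A$ are independent $\mathcal N(0,I-\rho^2\bar G^\tT\bar G)$ vectors. Hence
\[
F_AF_B^\tT=\rho\Big(\frac{Y_AY_A^\tT}{n_0}\Big)^{1/2}\bar G+\frac{G_1}{\sqrt{n_0}}(I-\rho^2\bar G^\tT\bar G)^{1/2},
\]
where $G_1\in\R^{m\times4m}$ is Gaussian and independent of $(Y_A,G_0)$.

Take $c_1$ small, so that $\theta$ is small. By Propositions~\ref{prop:cov} and~\ref{prop:rigid}, with probability at least $0.96$,
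\[
\|G_0\|,\|G_1\|\le4\sqrt m,\qquad \|Y_AY_A^\tT/n_0-I\|\le C\theta,\qquad \|F_B\|\le2 .
\]
On this event, the matrix $J:=F_AF_B^\tT+G_0/\sqrt{n_0}$ is within $C\theta\rho+4\theta\rho^2\le\rho/10$ of
\[
\frac{(\theta+\rho/4)G_0+\theta G_1}{\sqrt m}=\sigma_\rho\frac{G}{\sqrt m},\qquad \sigma_\rho:=\sqrt{(\theta+\rho/4)^2+\theta^2}.
\]
This identity defines $G$ on the whole probability space, and $G$ is a Gaussian matrix. We also assume the event of Proposition~\ref{prop:rigid} for $G$, so that $b_j\in[0.9,3.1]$. Since $\rho/(4\sqrt2)\le\sigma_\rho-\sigma_0\le\rho/4$, Weyl's inequality shows that the singular values $s_j$ of $J$ satisfy
\begin{equation}\label{eq:shift}
\rho/20\le s_j-\sigma_0b_j\le\rho,\qquad \sigma_0=\sqrt2\,\theta .
\end{equation}

\emph{Step 2: the split system.} Put
\[
z=3\sigma_0+2\mu,\qquad H=zI-\begin{pmatrix}0&J\\J^\tT&0\end{pmatrix}.
\]
This matrix has the form~\eqref{eq:split}, because $G_0$ is public. Its eigenvalues are $z\pm s_j$, together with $3m$ copies of $z$. By Proposition~\ref{prop:rigid} and~\eqref{eq:h},
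\begin{equation}\label{eq:rig}
\sigma_0|b_j-a_j|\le\sqrt2\,\mu\,m^{\nu/2}h^{-2/3}\min\{j,m+1-j\}^{-1/3}\le\mu/2
\end{equation}
for large $\de$. With~\eqref{eq:shift}, this gives $|s_j-\sigma_0a_j|\le\mu$. Therefore $\mu I\preceq H\preceq2zI\preceq I$. Let $E\in\R^{5m\times r}$ be an independent public Gaussian matrix. With probability at least $0.99$, $\|E\|\le n$, and the parties hold a split system.

\emph{Step 3: the trace of the resolvent.} Put $\phi(s)=(z-s)^{-1}+(z+s)^{-1}$, so that
\[
\tr H^{-1}=\frac{3m}z+\sum_j\phi(s_j).
\]
We compare this with the deterministic number $f_0=3m/z+\sum_j\phi(\sigma_0a_j)$. Let $s$ lie between $\sigma_0a_j$ and $s_j$. Then $s\asymp z\asymp\theta$ and
\[
z-s\asymp\mu+\theta(j/m)^{2/3}=\mu\big(1+(j/h)^{2/3}\big).
\]
Consequently
\[
\phi'(s)=\frac{4zs}{(z+s)^2(z-s)^2}\asymp w_j:=\mu^{-2}\big(1+(j/h)^{2/3}\big)^{-2}.
\]
Since $1\le h\le m$, splitting the sums at $j=h$ gives
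\begin{equation}\label{eq:sums}
\sum_{j=1}^mw_j\asymp\Psi,\qquad \sum_{j=1}^mw_jj^{-1/3}\le C\mu^{-2}h^{2/3}.
\end{equation}
The weights $w_j$ decrease. So~\eqref{eq:rig},~\eqref{eq:sums}, and~\eqref{eq:h} give
\[
\sum_jw_j\,\sigma_0|b_j-a_j|\le\frac{Cm^{\nu/2}}{\mu}\le\frac{\sqrt{h/r}}{\mu}=\sqrt{\Psi/r}
\]
for large $\de$. By the mean value theorem and~\eqref{eq:shift},
\begin{equation}\label{eq:sep}
\tr H^{-1}\le f_0+C\sqrt{\Psi/r}\quad\text{if }\rho=0,\qquad
\tr H^{-1}\ge f_0+c\,\delta\Psi-C\sqrt{\Psi/r}\quad\text{if }\rho=\delta .
\end{equation}
Also, $\mu\le\theta$ implies $m/\theta^2\le\Psi$, and hence
\begin{equation}\label{eq:frob}
\tr H^{-2}\le\frac{4m}{z^2}+C\sum_jw_j\le C\Psi .
\end{equation}
None of these constants depends on $C_2$.

\emph{Step 4: the test.} Conditionally on $H$, the variable $r^{-1}\tr(E^\tT H^{-1}E)$ has mean $\tr H^{-1}$ and variance $2\tr(H^{-2})/r$. By~\eqref{eq:frob} and Chebyshev's inequality, it is within $C\sqrt{\Psi/r}$ of its mean with probability at least $0.99$. A solution $Z$ of the split system gives the public number $\widehat f=r^{-1}\tr(E^\tT Z)$, which differs from this variable by at most $\|E\|n^{-2}\le\sqrt{\Psi/r}$.

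By~\eqref{eq:psi}, $\delta\Psi=C_2\sqrt{\Psi/r}$. So~\eqref{eq:sep} gives
\[
\widehat f\le f_0+C\sqrt{\Psi/r}\quad\text{if }\rho=0,\qquad
\widehat f\ge f_0+(cC_2-C)\sqrt{\Psi/r}\quad\text{if }\rho=\delta .
\]
For large $C_2$, a fixed threshold separates the two cases. The excluded events have total probability at most $0.08$. \qed

\end{document}
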